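# EXPANSIONS OF OPTIMAL SOLUTIONS OF STOCHASTIC PROGRAMS WITH NONDEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

Shapiro 1993 expanded optimal solutions of sampled stochastic programs in terms of a linearly perturbed deterministic program, assuming second-order growth uniformly over the perturbations. It is shown that this assumption can be dropped when the noise is nondegenerate. Consider sample means of Lipschitz functions with square-integrable constants, almost surely differentiable at the unique true solution, where the gradient has nonsingular covariance. The expansion then holds on any compact feasible set, at a scale determined by the deterministic program. Under ordinary second-order growth the scale is $n^{-1/2}$, and Huber's condition gives the sharp remainder $O_p(n^{-3/4})$. For random inequality constraints an expansion is obtained without a constraint qualification, provided the true solution is stable and the noise in the objective and constraints is jointly nondegenerate and nonlattice.

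**1. Introduction.** Let $S\subset\mathbb R^m$ be a closed set and $K\subset\mathbb R^k$ a closed convex cone. We compare solutions $\hat x_n$ of the random programs

$$(\hat P_n)\qquad \text{minimize } \psi_n(x)\quad\text{subject to } \gamma_n(x)\in K,\ x\in S,$$

with the solution $x_0$ of their deterministic limit

$$(P_0)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in K,\ x\in S.$$

The principal example is the sample mean construction

$$(\psi_n(x),\gamma_n(x))=n^{-1}\sum_{i=1}^nH(x,\xi_i),\qquad (f(x),g(x))=E\,H(x,\xi),\tag{1.1}$$

where $H=(h,G)$ and the $\xi_i$ are independent copies of $\xi$.

Suppose that $x\in S$ is the only constraint. Let $\bar x(v)$ minimize $f(x)+v\cdot x$ over $S$, and let $Z_n=\nabla(\psi_n-f)(x_0)$. Theorem 2.1 of Shapiro 1993 gives

$$\hat x_n=\bar x(Z_n)+o_p(n^{-1/2}).\tag{1.2}$$

Besides consistency and stochastic conditions on $\nabla(\psi_n-f)$, it assumes that for some $\alpha>0$, all small $v$ and all $x\in S$ near $x_0$,

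$$f(x)+v\cdot(x-\bar x(v))\ge f(\bar x(v))+\alpha\|x-\bar x(v)\|^2.\tag{1.3}$$

This forces $\bar x(\cdot)$ to be locally single valued and Lipschitz, and is much stronger than second-order growth at $x_0$.

The other limit theorems known to us rely on similar stability or on a local model of $f$ and $S$. They use differentiable generalized equations (King and Rockafellar 1993), a quadratic expansion of $f$ and an approximating cone for $S$ (Geyer 1994), second-order regular sets (Shapiro, Dentcheva and Ruszczyński 2021, Chapter 5), active manifolds (Duchi and Ruan 2021; Davis, Drusvyatskiy and Jiang 2024), or convexity (Brunel 2025). Remainders of order $n^{-3/4}$, up to logarithms, are known for convex problems with an interior solution and a positive definite Hessian (Niemiro 1992; Chen, Fu, Tu and Zhang 2026). For nonconvex problems with second-order growth, Zekhnini, Escande and Iutzeler 2026 bound the distance to the true solutions. Our aim is to identify the leading term of the error without any local model.

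In §2 we show that (1.3) is needed only in directions where the noise degenerates. If $n^{1/2}Z_n$ has an absolutely continuous limit, an expansion holds under stochastic differentiability alone, with no convexity, smoothness or growth condition on $f$ and no regularity of $S$. In §3 we treat random constraints, for which nondegenerate noise can also replace the constraint qualification when $K$ has an interior. In §4 we verify the stochastic assumptions for (1.1), obtain sharp remainders, and characterize convergence in distribution for a fixed feasible set.

Several of the ideas have precedents. Almost sure uniqueness of randomly perturbed minimizers is used for limit problems by Kim and Pollard 1990 and Geyer 1994. Here a limit problem need not exist, so we need estimates that are uniform over programs. They are related to the isolation lemmas of Mulmuley, Vazirani and Vazirani 1987 and Beier and Vöcking 2006, and to the stability estimate for nonconvex minimizers of Suggala and Netrapalli 2020. For the link between growth and linear perturbations, see Domínguez Corella and Lê 2024.

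Throughout, $S$ is compact, $f$ is finite and lower semicontinuous, and $g$ is continuous. For consistent estimators, compactness is achieved by intersecting $S$ with a closed ball $B(x_0,\rho)$. With probability tending to one, $\hat x_n$ is assumed to be $\epsilon_n$-optimal for $(\hat P_n)$, that is, feasible and within $\epsilon_n$ of the optimal value. We use outer probability where necessary and allow independent randomization. Constants $C$ may change from line to line. In all proofs $x_0=0$.

**2. Expansion in the case of a deterministic feasible set.** In this section $x\in S$ is the only constraint. We begin with the deterministic conditions.

ASSUMPTION A1. *The point $x_0$ is the only minimizer of $f$ over $S$.*

Let $\vartheta(v)$ be the optimal value, and $\bar x(v)$ any optimal solution, of

$$(P_v)\qquad \text{minimize } f(x)+v\cdot(x-x_0)\quad\text{subject to } x\in S.$$

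Let $r(t)$ be the supremum of $\|x-x_0\|$ over all optimal solutions of all $(P_v)$ with $\|v\|\le t$. This function is bounded and nondecreasing. By compactness and A1, $r(t)\to0$ as $t\to0$. Call a sequence $r_n$ *admissible* if

$$n^{-1/2}\le r_n\to0\quad\text{and}\quad r(t)\le r_n(1+n^{1/2}t)\ \text{ for all }t\ge0\text{ and }n.\tag{2.1}$$

One admissible sequence is

$$r_n=n^{-1/2}+\sup_{t\ge0}\frac{r(t)}{1+n^{1/2}t},\tag{2.2}$$

as is seen by splitting the supremum at $t=n^{-1/4}$. If

$$f(x)\ge f(x_0)+\alpha\|x-x_0\|^p\tag{2.3}$$

for $x\in S$ near $x_0$, with $\alpha>0$ and $p\ge2$, then $r(t)\le Ct^{1/(p-1)}$. Hence $r_n=Cn^{-1/(2p-2)}$ is admissible, and second-order growth gives $r_n=Cn^{-1/2}$.

Fix an admissible sequence and a subspace $L\subset\mathbb R^m$, with orthogonal projection $\Pi$. The noise will be nondegenerate along $L$.

ASSUMPTION A2. *There is $\beta>0$ such that for all small $v$, every optimal solution $y$ of $(P_v)$ and all $x\in S$,*

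$$\|x-y\|^2\le\beta\{\|\Pi(x-y)\|^2+f(x)-f(y)+v\cdot(x-y)\}.$$

For $L=\{0\}$ this is (1.3). For $L=\mathbb R^m$ it always holds.

Nondegeneracy is defined as follows, for a subspace $L$ of any Euclidean space. Let $\lambda_L$ be Lebesgue measure on $L$, a unit mass if $L=\{0\}$. For a Borel set $A$ put $|A|_L=\sup_w\lambda_L((A-w)\cap L)$. Random vectors $U_n$ are *diffuse along $L$* if $U_n=O_p(1)$ and

$$\sup\{P(U_n\in A):n\ge1,\ |A|_L\le\lambda\}\to0\quad\text{as }\lambda\to0.$$

Suppose that $A\subset B(0,c)$ meets every line parallel to some fixed nonzero vector of $L$ in a set of length at most $\lambda$. Then Fubini's theorem gives

$$|A|_L\le(2c)^{\dim L-1}\lambda.\tag{2.4}$$

Put $\delta_n=\psi_n-f$. Given random vectors $Z_n$, define $R_n$ by

$$\delta_n(x)=\delta_n(x_0)+Z_n\cdot(x-x_0)+R_n(x).$$

ASSUMPTION B1.

$$\sup_{x\in S}\frac{\|R_n(x)\|}{(1+\|x-x_0\|/r_n)^2}=o_p(n^{-1/2}r_n).\tag{2.5}$$

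ASSUMPTION B2. *There are $U_n$, diffuse along $L$, with $U_n-n^{1/2}Z_n=o_p(1)$.*

Assumption B1 is a stochastic differentiability condition in the spirit of Pollard 1985. For $L=\{0\}$, B2 says only that $Z_n=O_p(n^{-1/2})$. Assumption B2 also holds if $n^{1/2}Z_n$ converges in distribution to a vector $Y$ with a density on $L$, since by the coupling theorem of Strassen 1965 each $U_n$ can be given the law of $Y$. The next assumption is used only for the rate of the remainder.

ASSUMPTION B3. *For some positive $a_n\to0$, the vectors in B2 satisfy $U_n-n^{1/2}Z_n=O_p(a_n)$, and for each $c$ the Lipschitz constant of $R_n$ on $S\cap B(x_0,cr_n)$ is $O_p(n^{-1/2}a_n)$.*

We rescale by setting $S_n=(S-x_0)/r_n$ and

$$\phi_n(y)=\frac{f(x_0+r_ny)-f(x_0)}{n^{-1/2}r_n},\qquad \theta_n(u)=\min_{y\in S_n}\{\phi_n(y)+u\cdot y\}.\tag{2.6}$$

The function $\theta_n$ is concave, and each minimizer $y$ in (2.6) is a supergradient at $u$. By (2.1), $\|y\|\le1+\|u\|$. Thus $\theta_n$ has Lipschitz constant at most $1+c$ on $B(0,c)$. Let $y_n^*$ be a minimizer for $u=U_n$, and define the optimality gap

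$$\Gamma_n(y)=\phi_n(y)+U_n\cdot y-\theta_n(U_n).$$

LEMMA 2.1. *Let $U_n$ be diffuse along $L$ and let $t_n\in(0,1]$ be deterministic. There are $D_n=O_p(t_n)$ such that*

$$\|\Pi(y-y_n^*)\|\le D_n+m\,\Gamma_n(y)/t_n\quad\text{for all }y\in S_n.$$

PROOF. Fix a unit vector $e\in L$, write $t=t_n$, and put

$$\Delta_n(u)=2\theta_n(u)-\theta_n(u+te)-\theta_n(u-te)\ge0.$$

Using $y$ and $y_n^*$ as trial points in (2.6) gives

$$\theta_n(U_n+te)\le\theta_n(U_n)+\Gamma_n(y)+te\cdot y,\qquad \theta_n(U_n-te)\le\theta_n(U_n)-te\cdot y_n^*.$$

Adding these inequalities, and repeating with $-e$, we get

$$t\,|e\cdot(y-y_n^*)|\le\Delta_n(U_n)+\Gamma_n(y).\tag{2.7}$$

Let $z\perp e$, $\|z\|\le c$, and $\chi(s)=\theta_n(z+se)-\theta_n(z+(s-t)e)$. Then $|\chi|\le(2c+2)t$ on $[-c,c+t]$, and

$$\int_{-c}^c\Delta_n(z+se)\,ds=\int_{-c}^{-c+t}\chi(s)\,ds-\int_c^{c+t}\chi(s)\,ds\le4(c+1)t^2.$$

Hence $\{u\in B(0,c):\Delta_n(u)>Mt^2\}$ meets each line parallel to $e$ in length at most $4(c+1)/M$. Taking first $c$ and then $M$ large, we deduce from (2.4) and diffuseness that $\Delta_n(U_n)=O_p(t_n^2)$. Now sum (2.7) over an orthonormal basis of $L$. □

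This leads to our first main result.

THEOREM 2.1. *Let $r_n$ be admissible, let Assumptions A1, B1 and B2 hold, and let $\epsilon_n=o_p(n^{-1/2}r_n)$. Then:*

(i) *$\hat x_n-x_0=O_p(r_n)$ and $\Pi(\hat x_n-\bar x(Z_n))=o_p(r_n)$.*

(ii) *If A2 holds, in particular if $L=\mathbb R^m$, then*

$$\hat x_n=\bar x(Z_n)+o_p(r_n).\tag{2.8}$$

(iii) *If A2 and B3 hold and $\epsilon_n=O_p(n^{-1/2}r_na_n^2)$, then*

$$\hat x_n=\bar x(Z_n)+O_p(a_nr_n).$$

PROOF. Since $\phi_n\ge0$, the bound on minimizers gives $\theta_n(u)\ge-\|u\|(1+\|u\|)$. Taking $u=-y/2$ in $\phi_n(y)+u\cdot y\ge\theta_n(u)$, we obtain

$$\phi_n(y)\ge\tfrac14\|y\|^2-\tfrac12\|y\|,\qquad y\in S_n.$$

Let $\hat y_n=\hat x_n/r_n$ and $\bar y_n=\bar x(Z_n)/r_n$. The inequality $\psi_n(\hat x_n)\le\psi_n(0)+\epsilon_n$, with B1 and B2, now yields

$$\tfrac14\|\hat y_n\|^2\le O_p(1)\|\hat y_n\|+o_p(1)(1+\|\hat y_n\|)^2.$$

Thus $\hat y_n=O_p(1)$. By (2.1), $\bar y_n$ and $y_n^*$ are also $O_p(1)$. Comparing $\hat y_n$ and $\bar y_n$ with $y_n^*$ in their respective programs gives

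$$\begin{aligned}\Gamma_n(\hat y_n)&\le\|U_n-n^{1/2}Z_n\|\,\|\hat y_n-y_n^*\|+\frac{|R_n(\hat x_n)-R_n(r_ny_n^*)|+\epsilon_n}{n^{-1/2}r_n},\\ \Gamma_n(\bar y_n)&\le\|U_n-n^{1/2}Z_n\|\,\|\bar y_n-y_n^*\|.\end{aligned}\tag{2.9}$$

Both gaps are $o_p(1)$. For (i) and (ii), choose $a_n\to0$ so slowly that both are $O_p(a_n^2)$. Lemma 2.1 with $t_n=a_n$ proves (i).

Let $y_n$ be either $\hat y_n$ or $\bar y_n$, and let $d_n=\|y_n-y_n^*\|$. We have

$$\Gamma_n(y_n)\le M_na_n(d_n+a_n),\qquad M_n=O_p(1).$$

In case (ii) this follows from the choice of $a_n$, and in case (iii) from (2.9) and B3. Since $n^{-1/2}\le r_n$, Assumption A2 at $v=n^{-1/2}U_n$ gives, with probability tending to one,

$$d_n\le\beta^{1/2}\|\Pi(y_n-y_n^*)\|+(\beta\Gamma_n(y_n))^{1/2}.$$

Fix $M>0$ and, for large $n$, apply Lemma 2.1 with $t_n=4m\beta^{1/2}Ma_n$. On the event $M_n\le M$,

$$\begin{aligned}d_n&\le\beta^{1/2}D_n+\tfrac14(d_n+a_n)+\{\beta Ma_n(d_n+a_n)\}^{1/2}\\ &\le\beta^{1/2}D_n+\tfrac12(d_n+a_n)+\beta Ma_n.\end{aligned}$$

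Therefore $d_n\le2\beta^{1/2}D_n+(1+2\beta M)a_n$ on this event. As $M$ is arbitrary, $d_n=O_p(a_n)$. The triangle inequality proves (ii) and (iii). □

The stochastic assumptions of Shapiro 1993 give $Z_n=O_p(n^{-1/2})$ and, by the mean value theorem,

$$|R_n(x)|\le o_p(1)\,(n^{-1/2}+\|x-x_0\|)\,\|x-x_0\|$$

uniformly near $x_0$. This implies B1 with $r_n=Cn^{-1/2}$. So for lower semicontinuous $f$, his Theorem 2.1 is contained in the case $L=\{0\}$ of (ii). The case $L=\mathbb R^m$ shows that, when $n^{1/2}Z_n$ has an absolutely continuous limit, ordinary second-order growth can replace (1.3) in that theorem.

For a proper subspace $L$, Assumption A2 cannot be omitted, even for smooth data. Let $S=\{x\in\mathbb R^2:|x_2|\le x_1\le1\}$ and

$$h(x,\xi)=\tfrac12x_1^2+x_2^4+\xi'x_1+\xi''x_1x_2,$$

where $\xi',\xi''$ are independent standard normal variables with sample means $\bar\xi',\bar\xi''$. Take $\epsilon_n=0$. Second-order growth holds, and so do B1 and B2 with $L$ the first axis. By (i), $\hat x_{n1}=\max\{-\bar\xi',0\}+o_p(n^{-1/2})$. When $0<4x_1^2<|\bar\xi''|$, the sample objective is strictly monotone in $x_2\in[-x_1,x_1]$. Hence $|\hat x_{n2}|=\hat x_{n1}$ with probability tending to one. The second coordinate of $\bar x(Z_n)$ is zero, so (1.2) fails.

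**3. Programs with random constraints.** We return to the general programs of §1. For $w=(v,b,J)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^{k\times m}$, put

$$f_w(x)=f(x)+v\cdot(x-x_0),\qquad g_w(x)=g(x)+b+J(x-x_0).$$

Let $\bar x(w)$ be any optimal solution of

$$(P_w)\qquad\text{minimize } f_w(x)\quad\text{subject to } g_w(x)\in K,\ x\in S.$$

Define $r(t)$ and admissible sequences as in §2, with $(P_w)$ in place of $(P_v)$.

ASSUMPTION A\*1. *Program $(P_w)$ is feasible for all small $w$, and $r(t)\to0$ as $t\to0$.*

By compactness, this holds if $f$ is continuous and $x_0$ is the unique solution of $(P_0)$ and a limit of points $x\in S$ with $g(x)\in\operatorname{int}K$. Lagrange multipliers need not exist. An example is the minimization of $x_1$ over $S=[-1,1]^2$ subject to $0\le x_2\le x_1^3$, for which $r_n=Cn^{-1/6}$ is admissible.

ASSUMPTION A\*2. *One of the following holds.*

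(a) *The cone $K$ has an interior point. In this case fix $e$ with $B(-e,1)\subset K$.*

(b) *The function $f$ is Lipschitz on $S$, and there are $\beta,\rho_0>0$ such that*

$$\operatorname{dist}(x,\{y\in S:g(y)+\phi(y)\in K\})\le\beta\operatorname{dist}(g(x)+\phi(x),K)\tag{3.1}$$

*for all $x\in S\cap B(x_0,\rho_0)$ and all $\phi:S\to\mathbb R^k$ with $\|\phi(x_0)\|+\operatorname{Lip}\phi\le\rho_0$. In this case put $e=0$.*

Case (a) covers every system of inequalities. Case (b) permits equalities. For convex $S$ and continuously differentiable $g$, (3.1) follows from Robinson's constraint qualification (see Bonnans and Shapiro 2000, §2.3).

The main device is to add the same affine function to the objective and to the constraints. For $\ell(x)=s+u\cdot(x-x_0)$, let $[\ell]=(u,se,eu^T)$, so that

$$f_{w+[\ell]}=f_w+\ell-s,\qquad g_{w+[\ell]}=g_w+\ell e.$$

The vectors $[\ell]$ form a subspace $L^*$. Given random parameters $\zeta_n$, define

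$$R_n(x)=\big(\psi_n(x)-\delta_n(x_0)-f_{\zeta_n}(x),\ \gamma_n(x)-g_{\zeta_n}(x)\big).$$

ASSUMPTION B\*1. *The remainder $R_n$ satisfies (2.5). In case (b), also $\operatorname{Lip}(\gamma_n-g)=o_p(1)$ on $S$, and $\hat x_n\to x_0$ in probability.*

ASSUMPTION B\*2. *There are $U_n$, diffuse along $L^*$, such that $U_n-n^{1/2}\zeta_n$ is $o_p(1)$ and its $b$-component is $o_p(r_n)$.*

For $\epsilon,\rho>0$, let $X(w,\epsilon,\rho)$ be the set of $x\in S\cap B(x_0,\rho)$ such that $g_w(x)-\epsilon e\in K$ and

$$f_w(x)\le f_w(y)+\epsilon\quad\text{whenever } y\in S\cap B(x_0,\rho)\text{ and } g_w(y)+\epsilon e\in K.$$

Since $-e\in K$, this set increases with $\epsilon$ and contains every optimal solution of $(P_w)$ lying in $B(x_0,\rho)$.

LEMMA 3.1. *If $x\in X(w,\epsilon,\rho)$ and $x'\in X(w+[\ell],\epsilon,\rho)$, then the inequalities $\ell(x)\le-2\epsilon$ and $\ell(x')\ge2\epsilon$ cannot both hold.*

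PROOF. Suppose they do, and let $w'=w+[\ell]$. Then

$$\begin{aligned}g_{w'}(x)+\epsilon e&=(g_w(x)-\epsilon e)+(2\epsilon+\ell(x))e\in K,\\ g_w(x')+\epsilon e&=(g_{w'}(x')-\epsilon e)+(2\epsilon-\ell(x'))e\in K.\end{aligned}$$

Consequently $f_{w'}(x')\le f_{w'}(x)+\epsilon$ and $f_w(x)\le f_w(x')+\epsilon$. Their sum gives $\ell(x')-\ell(x)\le2\epsilon$, a contradiction. □

LEMMA 3.2. *Let $U_n$ be diffuse along $L^*$, let $c>0$, and let $\sigma_n\to0$ be positive numbers. Then*

$$\operatorname{diam}X(n^{-1/2}U_n,\ \sigma_nn^{-1/2}r_n,\ cr_n)=o_p(r_n).$$

PROOF. Write $X_n(u)$ for this set with $u$ in place of $U_n$, and fix $\tau>0$. For $1\le j\le m$ and integers $|i|\le c/\tau$, let $\ell_{ij}(x)=x_j-i\tau r_n$. Let $A_{ij}$ be the set of $u$ for which $X_n(u)$ contains both a point with $\ell_{ij}\le-\tau r_n$ and a point with $\ell_{ij}\ge\tau r_n$. This set is Borel, because membership is decided by comparing three constrained minima, each lower semicontinuous in $u$.

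If $\operatorname{diam}X_n(u)>3m^{1/2}\tau r_n$, two points of $X_n(u)$ differ by more than $3\tau r_n$ in some coordinate. Then $u$ lies in some $A_{ij}$.

By Lemma 3.1 with $\ell=n^{-1/2}t\ell_{ij}$, the points $u$ and $u+t[\ell_{ij}]$ cannot both lie in $A_{ij}$ if $t\ge2\sigma_n/\tau$. The vectors $[\ell_{ij}]\in L^*$ are nonzero and uniformly bounded. So $A_{ij}$ meets each line parallel to $[\ell_{ij}]$ in length at most $C\sigma_n/\tau$. By (2.4) and diffuseness, $P(U_n\in A_{ij})\to0$. The number of pairs $(i,j)$ does not depend on $n$, and $\tau$ is arbitrary. □

THEOREM 3.1. *Let $r_n$ be admissible, let Assumptions A\*1, A\*2, B\*1 and B\*2 hold, and let $\epsilon_n=o_p(n^{-1/2}r_n)$. Then $\hat x_n-x_0=O_p(r_n)$ and*

$$\hat x_n=\bar x(\zeta_n)+o_p(r_n).\tag{3.2}$$

PROOF. Put $w=w_n=n^{-1/2}U_n$, and let $R_n'$ be the remainder defined with $w$ in place of $\zeta_n$. By B\*2, it also satisfies (2.5). Hence there are positive numbers $\sigma_n\to0$ such that, with probability tending to one,

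$$\epsilon_n+\sup_{x\in S\cap B(0,2\rho)}\|R_n'(x)\|\le\eta(\rho):=\sigma_nn^{-1/2}\rho^2/r_n\quad\text{for all }\rho\ge r_n.$$

In case (a) put $\rho_0=1+2\operatorname{diam}S$. In both cases $2\|\hat x_n\|\le\rho_0$ with probability tending to one. Also $\eta(\rho)/\rho\le\sigma_n\rho_0\to0$ for $\rho\le\rho_0$.

We claim that, with probability tending to one, for every $\rho\in[\max\{r_n,2\|\hat x_n\|\},\rho_0]$ there is a point

$$x^*\in X(w,C_0\eta(\rho),\rho)\quad\text{with}\quad\|x^*-\hat x_n\|\le C_0\eta(\rho),\tag{3.3}$$

where $C_0$ is a constant. Write $\eta=\eta(\rho)$.

In case (a), $B(-\eta e,\eta)\subset K$. Thus $\gamma_n(\hat x_n)\in K$ implies $g_w(\hat x_n)-\eta e\in K$. Likewise, for $y\in S\cap B(0,\rho)$, the relation $g_w(y)+\eta e\in K$ implies $\gamma_n(y)\in K$, and hence $f_w(\hat x_n)\le f_w(y)+2\eta$. So (3.3) holds with $x^*=\hat x_n$.

In case (b), (3.1) applies to $g_w-g$ and to $\gamma_n-g$ with probability tending to one. It gives a feasible point $x^*$ of $(P_w)$ within $\beta\eta\le\rho/2$ of $\hat x_n$. For each feasible point $y\in B(0,\rho)$ of $(P_w)$, it also gives a feasible point $y'$ of $(\hat P_n)$ within $\beta\eta$ of $y$. We have $f_w(\hat x_n)\le f_w(y')+2\eta$. Lipschitz continuity then gives $f_w(x^*)\le f_w(y)+C_0\eta$, which proves (3.3).

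Next we bound $\hat x_n$. Suppose $\|\hat x_n\|\ge r_n$, and apply (3.3) with $\rho=2\|\hat x_n\|$. Put $\epsilon=C_0\eta(\rho)$ and $d=\|x^*\|$, so that $\rho/4\le d\le\rho$ for large $n$. The affine function

$$\ell(y)=4\epsilon-8\epsilon\,(x^*\cdot y)/d^2$$

equals $-4\epsilon$ at $x^*$ and is at least $2\epsilon$ on $B(0,d/4)$. The point $x^*$ is feasible for $(P_{w+[\ell]})$, so that program has an optimal solution. By Lemma 3.1, this solution lies outside $B(0,d/4)$. Since $\|[\ell]\|\le C\epsilon/\rho$, (2.1) yields

$$\rho/16\le r(\|w+[\ell]\|)\le r_n(1+\|U_n\|)+C\sigma_n\rho.$$

It follows that $\hat x_n=O_p(r_n)$.

All of this applies also to $\bar x(\zeta_n)$, which corresponds to $R_n=0$ and $\epsilon_n=0$ and is consistent by A\*1. We may use the same $\sigma_n$ and $C_0$ for both points. Fix $c\ge1$. Outside an event of vanishing probability, if both points lie in $B(0,cr_n/2)$, then (3.3) places them within $o(r_n)$ of

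$$X(w_n,\ C_0c^2\sigma_nn^{-1/2}r_n,\ cr_n).$$

This set has diameter $o_p(r_n)$ by Lemma 3.2. As $c$ is arbitrary, (3.2) follows. □

Theorem 3.1 of Shapiro 1993 assumes smooth $f$ and $g$, convex $S$, a unique Lagrange multiplier, and strong monotonicity in $x$ of the optimality system. None of these is required above. The two results are not nested, since his applies to stationary points and allows degenerate noise.

**4. The conditions in the sample mean case.** Consider (1.1), and let $W\supset S$ be a closed ball centered at $x_0$. Let $F$ be the law of $\xi$ and $F_n$ the empirical measure.

ASSUMPTION C1. *For $x,y\in W$, $\|H(x,\xi)-H(y,\xi)\|\le\kappa(\xi)\|x-y\|$. Both $\kappa(\xi)$ and $H(x_0,\xi)$ are square integrable.*

ASSUMPTION C2. *Almost surely, $H(\cdot,\xi)$ is differentiable at $x_0$.*

ASSUMPTION C3. *There are $\nu\in(0,1]$ and a measurable $D(x,\xi)$, equal to $\nabla H(x,\xi)$ wherever this exists, such that for all $x\in W$ and $d>0$,*

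$$E\sup_{y\in W\cap B(x,d)}\|D(y,\xi)-D(x,\xi)\|^2\le Cd^{2\nu}.$$

For $\nu=1/2$, C3 is the second-moment condition of Huber 1967, which Shapiro 1993, §4, discusses for programs with fixed recourse.

Put

$$T(\xi)=(\nabla h(x_0,\xi),\,G(x_0,\xi),\,\nabla G(x_0,\xi)),\qquad\zeta_n=(F_n-F)T,$$

and let $\Lambda$ be the range of the covariance matrix $\Sigma$ of $T$. Without random constraints, $T=\nabla h(x_0,\cdot)$ and $\zeta_n=Z_n$. Call $G(x_0,\xi)$ *nonlattice* if $|E\exp(iy\cdot G(x_0,\xi))|<1$ whenever $y\cdot G(x_0,\xi)$ is not almost surely constant.

The next proposition uses standard bracketing arguments and the smoothing method of Stone 1965 and Esseen 1966.

PROPOSITION 4.1. *Let C1 and C2 hold, and let $n^{-1/2}\le r_n\to0$.*

(i) *The remainder $R_n$ satisfies (2.5).*

(ii) *Under C3, the Lipschitz constant of $R_n$ on $W\cap B(x_0,d)$ has expectation at most $Cn^{-1/2}d^\nu$.*

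(iii) *There are $U_n$, diffuse along every subspace of $\Lambda$, with $U_n-n^{1/2}\zeta_n=O_p(n^{-1/2})$. In the nonlattice case they can instead be chosen so that this difference is $o_p(1)$ and its $b$-component is $o_p(n^{-1/2})$.*

PROOF. Suppose that a class of functions $\varphi$ has envelope $\Phi\in L_2(F)$ and can be covered by $N(s)$ brackets of $L_2(F)$-size $s$. By van der Vaart and Wellner 1996, Theorem 2.14.2,

$$E\sup_\varphi|(F_n-F)\varphi|\le Cn^{-1/2}\int_0^{\|\Phi\|_2}\{1+\log N(s)\}^{1/2}\,ds.\tag{4.1}$$

(i) Apply (4.1) to each component of

$$d^{-1}[H(x,\cdot)-H(0,\cdot)-\nabla H(0,\cdot)x],\qquad x\in W\cap B(0,d).$$

These functions are $2\kappa$-Lipschitz in $x/d$, so $N(s)\le(1+C/s)^m$. Their least envelope is at most $2\kappa$. By C2 and dominated convergence, it tends to zero in $L_2$ as $d\to0$. Hence

$$E\sup_{x\in W\cap B(0,d)}\|R_n(x)\|\le n^{-1/2}d\,\omega(d),$$

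where $\omega$ is bounded and $\omega(0+)=0$. Splitting $W$ at the radii $2^jr_n$, we bound the expectation of the supremum in (2.5) by

$$4n^{-1/2}r_n\sum_{j\ge0}2^{-j}\omega(2^jr_n)=o(n^{-1/2}r_n).$$

(ii) By the theorems of Rademacher and Fubini and dominated convergence,

$$\nabla R_n(x)=(F_n-F)[D(x,\cdot)-D(0,\cdot)]$$

for almost every $x\in W$. For $\|x\|\le d$, C3 shows that the components of $D(x,\cdot)-D(0,\cdot)$ have an envelope of norm at most $Cd^\nu$, and that $N(s)\le(1+Cds^{-1/\nu})^m$. Now apply (4.1).

(iii) We may assume $\Lambda\ne\{0\}$ and work in $\Lambda$, which contains $\zeta_n$ almost surely. Let $\varphi$ now be the characteristic function of $T-ET$. There are $c,\tau>0$ such that $|\varphi(t)|\le e^{-c\|t\|^2}$ for $t\in\Lambda$, $\|t\|\le\tau$.

Take an independent random vector $V$ in $\Lambda$ whose characteristic function vanishes outside the unit ball. Independent coordinates with rescaled Fejér densities will do. The characteristic function of

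$$U_n=n^{1/2}\zeta_n+n^{-1/2}V/\tau$$

is bounded by $e^{-c\|t\|^2}$ on all of $\Lambda$. By Fourier inversion, the $U_n$ have uniformly bounded densities on $\Lambda$. They are also $O_p(1)$, so by Fubini's theorem they are diffuse along every subspace of $\Lambda$.

In the nonlattice case, let $\Lambda_0$ consist of the vectors in $\Lambda$ with zero $b$-component, and let $\Lambda_1$ be its orthogonal complement in $\Lambda$. For $0\ne t_1\in\Lambda_1$, the variable $t_1\cdot(T-ET)$ is a nonconstant affine function of $G(x_0,\xi)$. Therefore $|\varphi(t_1)|<1$. By compactness, for each integer $j\ge1$ there is $s_j\in(0,1)$ such that, for $t_i\in\Lambda_i$,

$$|\varphi(t_0+t_1)|\le1-s_j\quad\text{if }\|t_0\|\le s_j,\ \|t_1\|\le j,\ \|t_0+t_1\|\ge\tau.$$

Choose independent $V_i$ in $\Lambda_i$ in the same way as $V$, and put

$$U_n=n^{1/2}\zeta_n+n^{-1/2}(V_0/s_j+V_1/j).$$

The $L_1$-norm of its characteristic function is at most

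$$\int_\Lambda e^{-c\|t\|^2}dt+(2jn^{1/2})^{\dim\Lambda}(1-s_j)^n.$$

Let $j=j_n\to\infty$ so slowly that this stays bounded and $n^{1/2}s_{j_n}\to\infty$. These $U_n$ have the required properties. □

Combining the proposition with Theorem 2.1, where we take $a_n=r_n^\nu$, and with Theorem 3.1 gives the following.

COROLLARY 4.1. *Let C1 and C2 hold, let $r_n$ be admissible, and let $\epsilon_n=o_p(n^{-1/2}r_n)$.*

(i) *Suppose that the feasible set is fixed, A1 holds and $\Sigma$ is nonsingular. Then (2.8) holds. If also C3 holds and $\epsilon_n=O_p(n^{-1/2}r_n^{1+2\nu})$, then*

$$\hat x_n=\bar x(Z_n)+O_p(r_n^{1+\nu}).$$

(ii) *For random constraints, suppose that A\*1 and A\*2 hold and that $L^*\subset\Lambda$, as is true for nonsingular $\Sigma$. Suppose that $G(x_0,\xi)$ is nonlattice or $n^{1/2}r_n\to\infty$. In case (b), assume also C3 and consistency of $\hat x_n$. Then (3.2) holds.*

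Under second-order growth, the remainder in (i) is $O_p(n^{-3/4})$ for $\nu=1/2$ and $O_p(n^{-1})$ for $\nu=1$. Neither order can be improved.

For the first, let $h=|x-\xi|$ with $\xi$ uniform on $[-1,1]$, and let $S=[-\frac12,\frac12]$. The expansion is then the Bahadur representation of the median, whose remainder has exact order $n^{-3/4}$ (Kiefer 1967). The corollary gives the same bound on every compact subset of this interval containing $0$. One such set is $\{0\}\cup\{\pm2^{-j}:j\ge1\}$, on which (1.3) fails and which has no approximating cone.

For the second, let $h=\xi'x+(1+\xi'')x^2/2$ on $[-1,1]$, with independent standard normal coefficients. With probability tending to one, the remainder is $\bar\xi'\bar\xi''/(1+\bar\xi'')$.

Since the expansion does not presuppose a limit law, it can be used to decide when one exists.

COROLLARY 4.2. *Suppose that the feasible set is fixed, A1, C1 and C2 hold, $\Sigma$ is nonsingular and $\epsilon_n=o_p(n^{-1})$. Then $n^{1/2}(\hat x_n-x_0)$ converges in distribution if and only if*

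$$q(v)=\lim_{t\downarrow0}t^{-2}[\vartheta(tv)-\vartheta(0)]\tag{4.2}$$

*exists and is finite for every $v$. The limit is the law of $\nabla q(Y)$, where $Y\sim N(0,\Sigma)$. It is normal, possibly degenerate, if and only if $q$ is a quadratic form.*

PROOF. In B2, give $U_n$ the law of $Y$. For any admissible $r_n$, the proof of Theorem 2.1 shows that $\hat x_n/r_n=\nabla\theta_n(U_n)+o_p(1)$. The $\theta_n$ vanish at $0$ and are locally uniformly Lipschitz. So every subsequence has a further one along which $\theta_n$ converges locally uniformly to a concave function $\theta$. Along it the gradients converge almost everywhere, and therefore

$$\hat x_n/r_n\to\nabla\theta(Y)\quad\text{in distribution}.\tag{4.3}$$

We first show that each side of the equivalence implies $r(t)=O(t)$. If (4.2) is finite, the concave difference quotients converge locally uniformly. Their supergradients are then bounded on the unit ball for small $t$, which gives $r(t)=O(t)$.

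Suppose instead that $r(t)/t$ is unbounded. Choose a sequence $s\to0$ along which $r(s)/s\to\infty$ and $r(t)/t\le2r(s)/s$ for all $t\ge s$. For $n=\lfloor s^{-2}\rfloor$ and $r_n$ given by (2.2), we eventually have $r(s)/2\le r_n\le5r(s)$. Thus $n^{1/2}r_n\to\infty$, and $\theta_n$ has a supergradient of norm at least $1/6$ at a point of the unit ball. Any limit $\theta$ is therefore nonconstant. By (4.3), $n^{1/2}\hat x_n$ is not bounded in probability.

We may now take $r_n=Cn^{-1/2}$. By (4.3), the subsequential limit laws of $n^{1/2}\hat x_n$ are the laws of $\nabla q(Y)$, where $q$ ranges over the cluster points of

$$q_n(u)=n[\vartheta(n^{-1/2}u)-\vartheta(0)].$$

By McCann 1995, two gradients of convex functions that map an absolutely continuous probability measure to the same law agree almost everywhere for that measure. Since $Y$ has a positive density and $q(0)=0$, distinct cluster points give distinct laws. Convergence in distribution is thus equivalent to convergence of $q_n$. This is equivalent to (4.2), because the convergence is locally uniform and $(n+1)/n\to1$.

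Finally, every normal law is the law of $b-QY$ for some vector $b$ and positive semidefinite matrix $Q$. If the limit is normal, McCann's theorem gives $q(u)=b\cdot u-\frac12u\cdot Qu$. Here $b=0$, since $|\vartheta(v)-\vartheta(0)|\le\|v\|\,r(\|v\|)\le C\|v\|^2$. The converse is immediate. □

**References**

Beier, R. and Vöcking, B. (2006). Typical Properties of Winners and Losers in Discrete Optimization. *SIAM J. Comput.* **35** 855–881.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

Brunel, V.-E. (2025). Asymptotics of Constrained M-Estimation under Convexity. arXiv:2511.04612.

Chen, X., Fu, O., Tu, J. and Zhang, Y. (2026). Subgradient Methods for Nonsmooth Sample Average Approximation. arXiv:2611.02534.

Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Asymptotic Normality and Optimality in Nonsmooth Stochastic Approximation. *Ann. Statist.* **52** 1485–1508.

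Domínguez Corella, A. and Lê, T. M. (2024). On the Growth of Nonconvex Functionals at Strict Local Minimizers. arXiv:2409.01833.

Duchi, J. C. and Ruan, F. (2021). Asymptotic Optimality in Stochastic Optimization. *Ann. Statist.* **49** 21–48.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin Inequality for the Concentration Function. *Z. Wahrsch. Verw. Gebiete* **5** 210–216.

Geyer, C. J. (1994). On the Asymptotics of Constrained M-Estimation. *Ann. Statist.* **22** 1993–2010.

Huber, P. J. (1967). The Behavior of Maximum Likelihood Estimates under Nonstandard Conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

Kiefer, J. (1967). On Bahadur's Representation of Sample Quantiles. *Ann. Math. Statist.* **38** 1323–1342.

Kim, J. and Pollard, D. (1990). Cube Root Asymptotics. *Ann. Statist.* **18** 191–219.

King, A. J. and Rockafellar, R. T. (1993). Asymptotic Theory for Solutions in Statistical Estimation and Stochastic Programming. *Math. Oper. Res.* **18** 148–162.

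McCann, R. J. (1995). Existence and Uniqueness of Monotone Measure-Preserving Maps. *Duke Math. J.* **80** 309–323.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching Is as Easy as Matrix Inversion. *Combinatorica* **7** 105–113.

Niemiro, W. (1992). Asymptotics for M-Estimators Defined by Convex Minimization. *Ann. Statist.* **20** 1514–1533.

Pollard, D. (1985). New Ways to Prove Central Limit Theorems. *Econometric Theory* **1** 295–313.

Shapiro, A. (1993). Asymptotic Behavior of Optimal Solutions in Stochastic Programming. *Math. Oper. Res.* **18** 829–845.

Shapiro, A., Dentcheva, D. and Ruszczyński, A. (2021). *Lectures on Stochastic Programming*, 3rd ed. SIAM, Philadelphia.

Stone, C. (1965). A Local Limit Theorem for Nonlattice Multi-Dimensional Distribution Functions. *Ann. Math. Statist.* **36** 546–551.

Strassen, V. (1965). The Existence of Probability Measures with Given Marginals. *Ann. Math. Statist.* **36** 423–439.

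Suggala, A. S. and Netrapalli, P. (2020). Online Non-Convex Learning: Following the Perturbed Leader Is Optimal. *Proc. Mach. Learn. Res.* **117** 845–861.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zekhnini, I., Escande, P. and Iutzeler, F. (2026). Finite-Sample Concentration of the Minimizers of Nonconvex Empirical Risks. arXiv:2612.12755.
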